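# The Size of Pareto Fronts in Vector Optimization with Empty Interior Ordering Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how large the set of Pareto minimal points of a closed subset of $\mathbb R^n$ can be when the closed ordering cone need not be convex or solid. For semialgebraic cones there are only two cases. Either the cone lies in finitely many hyperplanes and some front has Hausdorff dimension $n$, or every front has dimension at most $n-1$. If the cone carries a measure with Fourier decay of order greater than one, all fronts obey a uniform local bound on their $(n-1)$-dimensional measure. If it contains a smooth connected hypersurface with at least three nonzero principal curvatures, fronts are also rectifiable, and almost all their normals can be oriented to be nonnegative on that hypersurface. The upper bounds also cover points that are $\varepsilon e$-minimal along a fixed sequence $\varepsilon\downarrow0$.

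**Keywords** vector optimization · nonsolid ordering cones · $\varepsilon e$-minimal points · antichains · Hausdorff measure · rectifiability

**Mathematics Subject Classification** 90C29 · 28A75 · 42B10

## 1 Introduction

A problem with $n$ objectives is expected to have a front of optimal values with $n-1$ degrees of freedom, whose normals give the trade-offs between the objectives. The usual justification of this picture uses interior points of the ordering cone.

Let $\Theta\subset\mathbb R^n$, $n\ge2$, be a closed cone. A point $\bar z$ of a set $\Xi\subset\mathbb R^n$ is *Pareto minimal* if
$$\Xi\cap(\bar z-\Theta)=\{\bar z\}.\tag{1.1}$$
Given $\varepsilon>0$ and $e\in\Theta$, it is *$\varepsilon e$-minimal* if
$$\Xi\cap(\bar z-\varepsilon e-\Theta)=\emptyset.\tag{1.2}$$
When $\operatorname{int}\Theta\ne\emptyset$, the Pareto minimal points lie on a Lipschitz graph. The front therefore has locally finite area, and a normal at almost every point. Sharp area bounds are known for the orthant [7] and have recently been studied for other solid convex cones [5].

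Necessary conditions for (1.2) without interior points were obtained by Durea, Dutta and Tammer [6]. Bao and Pattanaik [1] also drop convexity. One of their examples is $\{(x,y)\in\mathbb R^2_+\mid xy=0\}$, the boundary of the quadrant. Boundaries of other convex cones, such as the Lorentz cone and the positive semidefinite cone, are its natural relatives. Such a cone excludes only a null set of directions, and the Lipschitz graph argument is lost. We ask: *for which nonsolid cones is a Pareto front still a hypersurface in the sense of measure theory?*

To our knowledge this question has not been studied, although several results in geometric measure theory bear on it. The slicing theorem of Mattila and Orponen [18] gives a nontrivial bound only when $\dim\Theta>n-1$. Sets of full dimension can avoid countably many linear patterns [21], whereas planar sets of nearly full dimension cannot avoid a parabolic one [15]. The closest results are the restricted projection theorems [8,9,10], which concern projections along a curve of directions. These give shadows of positive area only for sets of dimension strictly greater than $n-1$. They do not control area or rectifiability at the critical dimension.

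Our aim is to show that curvature of the cone can do the work of its interior. We first combine pattern avoidance with restricted projections to determine exactly which semialgebraic cones have fronts of dimension greater than $n-1$. We then reach the critical dimension under a Fourier decay assumption. The new point is that minimality itself forces the projections of a front to have square integrable densities. This gives an area bound, and for sufficiently curved hypersurfaces it gives rectifiability. The results apply to the boundary of the Lorentz cone for $n\ge5$ and to the boundary of the semidefinite cone of order at least four. For the Lorentz cone with $n=3,4$ we obtain only the dimension bound.

Section 2 collects definitions and known tools. Section 3 treats the dimension of fronts. Section 4 treats their area and their normals.

## 2 Preliminaries

We write $\mathcal H^s$ and $\dim$ for Hausdorff measure and dimension, $\|\mu\|$ for the mass of a measure, and $\pi_y$ for the orthogonal projection onto $y^\perp$. Hyperplanes pass through the origin unless called affine. The *spectrum* of a function is the support of its Fourier transform, and $m(D)$ is the Fourier multiplier with symbol $m$. We fix an even smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

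**Definition 1 (fronts).** A Borel set $P\subset\mathbb R^n$ is a *front* for $\Theta$ if there are vectors $v_k\to0$ such that
$$(P-P)\cap\big(v_k+(\Theta\setminus\{0\})\big)=\emptyset\quad\text{for all }k.\tag{2.1}$$
It is a *Pareto front* if one can take $v_k=0$.

Let $\Xi$ be $\sigma$-compact, for instance a closed set or a continuous image of a closed subset of $\mathbb R^m$. Its Pareto minimal points form a Pareto front. Given $\varepsilon_k\downarrow0$, its points that are $\varepsilon_ke$-minimal for all $k$ form a front with $v_k=\varepsilon_ke$. Both sets are Borel, because $\Xi+(\Theta\setminus\{0\})$ and $\Xi+\varepsilon_ke+\Theta$ are $\sigma$-compact. Conversely, a Pareto front is its own set of Pareto minimal points.

The following facts can be found in [17].

**Proposition 2** *Let $0<s\le n$.*

*(i) If $P$ is Borel, then $\mathcal H^s(P)$ is the supremum of $\mathcal H^s(E)$ over compact sets $E\subset P$ of finite measure.*

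*(ii) Let $E$ be compact with $0<\mathcal H^s(E)<\infty$. There are compact sets $E'\subset E$, of measure arbitrarily close to $\mathcal H^s(E)$, for which $\mu:=c_n\mathcal H^s|_{E'}$ satisfies*
$$\mu(B(x,r))\le r^s\quad\text{for all }x\in\mathbb R^n,\ 0<r\le r_0.\tag{2.2}$$
*Here $c_n>0$ depends only on $n$, while $r_0>0$ depends on $E'$.*

*(iii) A Borel set of finite $\mathcal H^{n-1}$ measure splits into an $(n-1)$-rectifiable part and a purely unrectifiable part. The first has an approximate tangent hyperplane almost everywhere. The second has an $\mathcal H^{n-1}$-null image under $\pi_y$ for almost every $y$.*

The next statement is the decoupling theorem of Bourgain, Demeter and Guth [4], in the form given in [11], combined with Hölder's inequality, interpolation and Fubini's theorem.

**Proposition 3** *Let $k\le n$, and let $\Gamma$ be an invertible linear image of the curve $(t,\dots,t^k)$ in $\mathbb R^k$. Divide $[0,1]$ into $N$ intervals $J=[t_J,t_J+1/N]$ and put*
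$$U_J:=\Big\{\Gamma(t_J)+\sum_{i=1}^kc_i\Gamma^{(i)}(t_J)\ \Big|\ |c_i|\le bN^{-i}\Big\}.$$
*If $q\ge k(k+1)$, $\kappa>0$, and $F_J\in L^q(\mathbb R^n)$ has spectrum in $U_J\times\mathbb R^{n-k}$, then*
$$\Big\|\sum_JF_J\Big\|_q\le C_{k,q,b,\kappa}\,N^{\kappa+1-\frac1q-\frac{k(k+1)}{2q}}\Big(\sum_J\|F_J\|_q^q\Big)^{1/q}.$$

Finally, we need a special case of Yavicoli's theorem [21], which develops constructions of Keleti and Máthé.

**Proposition 4** *Given countably many hyperplanes in $\mathbb R^n$, there is a compact set $E$ with $\dim E=n$ such that no nonzero vector of $E-E$ lies in any of them.*

## 3 Main Result

We begin with the only consequence of minimality needed in this section: different parts of a front cast essentially disjoint shadows.

**Lemma 5** *Let $E_1,E_2$ be disjoint compact subsets of a front, and let $y\in\Theta\setminus\{0\}$. Then $\mathcal H^{n-1}(\pi_yE_1\cap\pi_yE_2)=0$.*

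**Proof.** Assume $|y|=1$ and put $E:=E_1\cup E_2$. The intersection is covered by the countably many sets
$$G:=\pi_y\{x\in E\mid x\cdot y\ge b\}\cap\pi_y\{x\in E\mid x\cdot y\le a\},$$
where $a<b$ are rational. Suppose that one of them has positive measure. By the Steinhaus theorem, $G$ meets $G+\pi_yv_k$ for large $k$. This gives $x,x'\in E$ with $x-x'=v_k+sy$ and $s\ge b-a-|v_k|>0$, contrary to (2.1). ∎

Next we need an estimate showing that large sets have large shadows. Estimates of this type are known: see [20,8] for $n=3$, and [9,10,2,14] for closely related results in higher dimensions. We prove the version we need, using the method of decoupling and rescaling from those papers.

Call an equation $p^{(n)}=\sum_{j<n}a_j(t)p^{(j)}$ on $[0,1]$ *admissible* if the $a_j$ are continuous and $|a_j|\le1$. For $\xi=(\xi_0,\dots,\xi_{n-1})$, let $p_\xi$ be the solution with $p_\xi^{(j)}(0)=\xi_j$. By Gronwall's inequality,
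$$c|\xi|\le\max_{j<n}|p_\xi^{(j)}(t)|\le\max_{j\le n}|p_\xi^{(j)}(t)|\le C|\xi|,\tag{3.1}$$
with constants depending only on $n$.

To *rescale* an interval $[t_0,t_0+\ell]\subset[0,1]$ means to pass to $\tilde p(u):=p(t_0+\ell u)$. The new equation is admissible. The new initial data $\tilde\xi_j=\ell^jp_\xi^{(j)}(t_0)$ are an invertible linear function of $\xi$. The corresponding change of the space variable multiplies all $L^q(\mathbb R^n)$ norms by the same factor.

**Lemma 6** *Let $q:=n(n-1)$, $1\le k\le n-1$, $A\ge1$ and $R>0$, and fix an admissible equation. Suppose that $g\in L^q([0,1]\times\mathbb R^n)$ and that each $g_t:=g(t,\cdot)$ has spectrum in*
$$\Big\{\xi\ \Big|\ |\xi|\le AR,\ \ |p_\xi(t)|\le1,\ \ \max_{1\le j\le k}|p_\xi^{(j)}(t)|\ge R\Big\}.$$
*Then*
$$\Big\|\int_0^1g_t\,dt\Big\|_q\le C_{n,A}\,R^{-1/q}\|g\|_q.$$

**Proof.** We use induction on $k$. Let $N$ be a large integer depending only on $n$, to be fixed below, and put $\eta:=N^{-k}$.

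*Step 1: localization.* Use a smooth partition of unity to split the spectrum into balls $B$ of radius $c\eta R$. Split $[0,1]$ into intervals $I$ of length about $c\eta/A$. The number of pieces depends only on $n$ and $A$, so we may treat them separately.

If $c$ is small, (3.1) shows that each nonzero piece has an index $1\le j\le k$ and a number $R'$ with $|R'|\ge R$ such that
$$|p_\xi^{(j)}(t)-R'|\le\eta R\quad\text{for all }(\xi,t)\in2B\times I.$$
After a reflection we may assume $R'>0$.

Suppose $j=1$. For $\xi\in2B$, the set $\{t\in I\mid|p_\xi(t)|\le2\}$ has measure at most $8/R$. Put $m_t(\xi):=\varphi_B(\xi)\chi(p_\xi(t))$, where $\varphi_B$ is a standard bump equal to $1$ on $B$ and supported in $2B$. By Plancherel and Cauchy–Schwarz, the operator $g\mapsto\int_Im_t(D)g_t\,dt$ has norm $O(R^{-1/2})$ between the $L^2$ spaces. It has norm $O(1)$ between the $L^\infty$ spaces, because $p_\xi(t)$ is linear in $\xi$ and so $m_t$ is the Fourier transform of a measure of bounded total variation. Interpolation gives the estimate. In particular, the case $k=1$ is proved.

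If $1<j<k$, we apply the induction hypothesis. If $j=k\ge2$, we rescale $I$ and rename $R$. We are then left with functions $g_t$ whose spectra lie in
$$\Big\{\xi\ \Big|\ |\xi|\le A'R,\ \ |p_\xi(t)|\le1,\ \ \sup_{[0,1]}|p_\xi^{(k)}-R|\le\eta R\Big\}.\tag{3.2}$$
Here $A'$ depends only on $n$ and $A$, and we may take it large. Let $M(R)\le1$ be the best constant in $\|\int_0^1g_t\,dt\|_q\le M(R)\|g\|_q$ under (3.2), over all admissible equations. It remains to bound $R^{1/q}M(R)$. This is trivial for $R\le N^k$, so assume $\tilde R:=N^{-k}R\ge1$.

*Step 2: splitting.* Divide $[0,1]$ into $N$ intervals $J$. For each $J$, let $\tilde p$ and $\tilde\xi$ denote the rescaled solution and data, and put
$$m_J(\xi):=\prod_{j<k}\chi\big(\tilde\xi_j/(5\tilde R)\big).$$
For $t\in J$, write $g_t=g_t'+g_t''$ with $g_t'':=m_J(D)g_t$. The operators $m_J(D)$ have norms bounded in terms of $n$.

Let $\xi$ lie in the spectrum of $g'_t$, and let $u\in[0,1]$ correspond to $t$. Then $|\tilde\xi_i|\ge5\tilde R$ for some $i<k$, while $|\tilde p^{(k)}|\le2\tilde R$ on $[0,1]$. By Taylor's formula, $|\tilde p^{(j)}(u)|>\tilde R$ for some $j<k$. Since $|\tilde p(u)|\le1\le\tilde R$, we have $j\ge1$. Hence $|p_\xi^{(j)}(t)|\ge\tilde R$, and the induction hypothesis gives
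$$\Big\|\int_0^1g'_t\,dt\Big\|_q\le C_{n,A}R^{-1/q}\|g\|_q.$$

On the spectrum of $g''_t$ we have $|\tilde\xi_j|\le10\tilde R$ for $j\le k$, and $|\tilde\xi_j|\le CA'\tilde R/N$ for $j>k$. For large $N$ and $A'$, rescaling $J$ therefore gives (3.2) with $\tilde R$ in place of $R$. So $F_J:=\int_Jg''_t\,dt$ satisfies
$$\Big(\sum_J\|F_J\|_q^q\Big)^{1/q}\le C_nN^{-1+1/q}M(\tilde R)\|g\|_q.\tag{3.3}$$

*Step 3: decoupling.* Identify $(\xi_0,\dots,\xi_{k-1})$ with the polynomial $\sum_{j<k}\xi_ju^j/j!$. The curve $\Gamma(t):=R\,[(u-t)^k-u^k]/k!$ is an invertible linear image of $(t,\dots,t^k)$, and $\Gamma^{(i)}(t)=\pm R(u-t)^{k-i}/(k-i)!$. On the spectrum of $F_J$,
$$p_\xi(u)=R\frac{(u-t_J)^k}{k!}+\sum_{j<k}p_\xi^{(j)}(t_J)\frac{(u-t_J)^j}{j!}+\rho(u).$$
Here $|p_\xi^{(j)}(t_J)|\le10RN^{j-k}$, and all derivatives of $\rho$ of orders $0,\dots,k$ are bounded by $RN^{-k}$. Taking Taylor polynomials of degree $k-1$ at $0$, we see that the spectrum lies in $U_J\times\mathbb R^{n-k}$, with $b$ depending only on $n$.

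Apply Proposition 3 with $\kappa=1/(2q)$. Using (3.3) and $k(k+1)/2\ge k+1$, we obtain
$$R^{1/q}M(R)\le C_{n,A}+C_nN^{-1/(2q)}\,\tilde R^{1/q}M(\tilde R).$$
Choose $N$ so large that $C_nN^{-1/(2q)}\le1/2$, and iterate. ∎

We can now show that a single nondegenerate curve in $\Theta$ restores the classical dimension bound.

**Theorem 7** *Suppose that the closed cone $\Theta\subset\mathbb R^n$ contains a $C^n$ curve $\gamma$ with $\det(\gamma,\gamma',\dots,\gamma^{(n-1)})\ne0$. Then every front for $\Theta$ has dimension at most $n-1$.*

**Proof.** The functions $t\mapsto\xi\cdot\gamma(t)$ are the solutions of a linear equation of order $n$ with continuous coefficients. After rescaling a short parameter interval and changing coordinates linearly, we may assume that this equation is admissible and that $p_\xi(t)=\xi\cdot\gamma(t)$. Write $\pi_t:=\pi_{\gamma(t)}$ and fix $s\in(n-1,n)$.

We claim that every compact set $E$ with $0<\mathcal H^s(E)<\infty$ satisfies
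$$\sigma(E):=\int_0^1\mathcal H^{n-1}(\pi_tE)\,dt>0.\tag{3.4}$$
Take a nonzero measure $\mu$ on $E$ satisfying (2.2), with Littlewood–Paley decomposition $\mu=\sum_{j\ge0}\mu_j$. We have $\|\mu_j\|_1\le C$ and $\|\mu_j\|_\infty\le C2^{j(n-s)}$. Hence $\|\mu_j\|_{q'}\le C2^{j(n-s)/q}$, where $q'$ is the conjugate exponent of $q$.

Choose a Schwartz function $\varphi$ that is positive on $E$ and has spectrum in $\{|\xi|\le1/\max|\gamma|\}$. For $\delta>0$, put
$$G_t(x):=\varphi(x)\,\mathbf 1_{\{\operatorname{dist}(\pi_tx,\pi_tE)<\delta\}}.$$
The second factor is constant along $\gamma(t)$, so $G_t$ has spectrum in $\{|p_\xi(t)|\le1\}$. When pairing $G_t$ with $\mu_j$, we may smoothly restrict its spectrum to $|\xi|\approx2^j$. For large $j$, (3.1) then allows us to apply Lemma 6 with $k=n-1$. The remaining finitely many terms are bounded by Hölder's inequality. Since $\int_0^1G_t\,dt$ is bounded and equals $\varphi$ near $E$, we get
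$$0<\int\varphi\,d\mu=\sum_j\Big\langle\mu_j,\int_0^1G_t\,dt\Big\rangle\le C\sum_j2^{j(n-1-s)/q}\,\|G\|_q.$$
The series converges, and $C$ does not depend on $\delta$. If $\sigma(E)=0$, then $\|G\|_q\to0$ as $\delta\downarrow0$ by dominated convergence. This contradiction proves (3.4).

Now let $P$ be a front, which we may assume bounded. Choose a maximal family of disjoint compact sets $E\subset P$ with $0<\mathcal H^s(E)<\infty$. By Lemma 5, the numbers $\sigma(E)$ have a finite sum, so the family is countable by (3.4). By maximality and Proposition 2(i), it covers $P$ up to an $\mathcal H^s$-null set. Thus $\dim P\le s$, and we let $s\downarrow n-1$. ∎

**Theorem 8** *Let $\Theta\subset\mathbb R^n$ be a closed semialgebraic cone.*

*(i) If $\Theta$ lies in finitely many hyperplanes, it has a compact Pareto front of dimension $n$.*

*(ii) Otherwise every front for $\Theta$ has dimension at most $n-1$. This value is attained whenever some hyperplane meets $\Theta$ only at the origin.*

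**Proof.** Assertion (i) follows from Proposition 4.

For (ii), write $\Theta$ as a finite union of real analytic images of Euclidean spaces [3, Proposition 2.9.10]. One of these pieces lies in no hyperplane, so it contains $n$ linearly independent vectors. A polynomial curve through their preimages gives an analytic curve $\gamma:\mathbb R\to\Theta$ with linearly independent coordinates. Their Wronskian is not identically zero, so Theorem 7 applies. Finally, a hyperplane that meets $\Theta$ only at the origin is a Pareto front. ∎

The examples of nonconvex cones displayed in [1] fall under (i). The two-dimensional cone $\{s(1,t,\dots,t^{n-1})\mid s\ge0,\ 0\le t\le1\}$ falls under (ii) for every $n$. For boundaries of convex cones, the answer also depends on smoothness.

**Corollary 9** *Let $n\ge3$. Let $K$ be the cone generated by a convex body $Q$ in the affine hyperplane $H:=\{z_1=1\}$, and let $\Theta:=\partial K$.*

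*(i) If $\partial Q$ is of class $C^n$, the largest dimension of a front is $n-1$.*

*(ii) For a Baire generic body $Q$ there is a compact Pareto front of dimension $n$. In particular, this happens for some strictly convex $Q$ with $C^1$ boundary.*

**Proof.** (i) The boundary of $Q$ has a point of positive Gaussian curvature. In suitable linear coordinates, $\Theta$ therefore contains the points $(1,u,\phi(u))$ for small $u\in\mathbb R^{n-2}$, where $\phi(0)=0$, $\nabla\phi(0)=0$ and $\nabla^2\phi(0)>0$. Take $u(t)=(t,t^3,\dots,t^{n-1})$, read as $u(t)=t$ when $n=3$. The $n$ coordinates of the resulting curve vanish at $0$ to the distinct orders $0,1,\dots,n-1$, so Theorem 7 applies. The hyperplane parallel to $H$ is a front.

(ii) Apply Proposition 4 to all rational hyperplanes to obtain a set $E$. The points $y\in H$ for which $\mathbb Ry$ meets $(E-E)\setminus\{0\}$ form a countable union of compact sets $D_i$. For each $i$, the bodies with $\partial Q\cap D_i=\emptyset$ form an open set in the Hausdorff metric. This set is dense, since it contains all rational polytopes. Hence $E$ is a Pareto front for a generic $Q$. A generic body is strictly convex with $C^1$ boundary [13]. ∎

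## 4 Refined results on the area and normals of fronts

In this section we assume that $\Theta$ carries a Borel probability measure $\tau$ such that
$$|\hat\tau(\xi)|\le C|\xi|^{-\beta}\quad\text{for some }\beta>1.\tag{4.1}$$
Such a measure has no atoms, and multiplication by a smooth bump preserves (4.1). We may therefore assume that $\tau$ has compact support in $\Theta\setminus\{0\}$ and that $\beta<2$. For $\xi\ne0$, put
$$h(\xi):=\int_{\mathbb R}\hat\tau(s\xi)\,ds.$$
By Fourier inversion, the image of $\tau$ under $y\mapsto\xi\cdot y$ has a continuous density, whose value at $0$ is $h(\xi)$. Thus $h$ is nonnegative, continuous and homogeneous of degree $-1$.

The next lemma is the key step. Expressing $L^2$ norms of projections through the Fourier transform goes back to Kaufman [12]. Counting pairs by an absolutely convergent Fourier integral is the method of Mattila and Sjölin [19]. For a general $(n-1)$-dimensional measure, each dyadic scale can contribute a fixed amount to the $L^2$ norms, and the sum diverges. On a front, (2.1) turns this sum into a geometric series.

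**Lemma 10** *Assume (4.1). Let $\mu$ be a finite measure on a compact subset $E$ of a front, satisfying (2.2) with $s=n-1$. Then*
$$\int\Big(\int_{y^\perp}|\hat\mu|^2\,d\mathcal H^{n-1}\Big)d\tau(y)+\int_{\mathbb R^n}|\hat\mu|^2h\,d\xi\le C\|\mu\|,\tag{4.2}$$
*where $C$ depends only on $n$ and $\tau$.*

**Proof.** Choose an even smooth function $\phi\ge0$, supported in the unit ball, with $\int\phi=1$ and $\hat\phi\ge0$. Let $\phi_\delta:=\delta^{-n}\phi(\cdot/\delta)$, let $\check\mu$ be the reflection of $\mu$, and put $F_\delta:=\mu*\check\mu*\phi_\delta$. This function is even and is supported within distance $\delta$ of $E-E$. For $\delta\le r_0$,
$$0\le F_\delta\le C\delta^{-1}\|\mu\|,\qquad\hat F_\delta(\xi)=|\hat\mu(\xi)|^2\hat\phi(\delta\xi).\tag{4.3}$$
Evaluating $F_\delta(0)$ by Fourier inversion, we find $R_0=R_0(r_0)$ such that
$$\int_{|\xi|\le R}|\hat\mu|^2\,d\xi\le CR\|\mu\|\quad\text{for }R\ge R_0.\tag{4.4}$$

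Put $\psi(s):=\chi(s)-\chi(2s)$ for $s>0$, and $\psi(s):=0$ for $s\le0$. For $r>0$ and a test function $F$, define
$$\Lambda_r(F):=\iint F(sy)\,\psi(s/r)\,ds\,d\tau(y)=\int\hat F\,m_r\,d\xi,$$
where $m_r(\xi):=\int\psi(s/r)\hat\tau(-s\xi)\,ds$. By (4.1),
$$|m_r(\xi)|\le Cr\min\{1,(r|\xi|)^{-\beta}\}.$$
Since $\beta>1$, (4.4) shows that $|\hat\mu|^2m_r$ is integrable.

Fix $r$ and $k$. By (2.1), the compact set $\{v_k+sy\mid r/2\le s\le2r,\ y\in\operatorname{supp}\tau\}$ is disjoint from the compact set $E-E$. Hence $\Lambda_r(F_\delta(v_k+\cdot))=0$ for all small $\delta$. Let first $\delta\downarrow0$ and then $k\to\infty$. Dominated convergence gives
$$\int|\hat\mu|^2m_r\,d\xi=0\quad\text{for every }r>0.\tag{4.5}$$

Now fix $\delta\le r_0$ and subtract (4.5) from $\Lambda_r(F_\delta)$. Since $|\hat\phi(\delta\xi)-1|\le C\min\{1,\delta|\xi|\}$, we have
$$|\Lambda_r(F_\delta)|\le Cr^{1-\beta}\int|\hat\mu(\xi)|^2\min\{1,\delta|\xi|\}\,|\xi|^{-\beta}\,d\xi.$$
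The ball $|\xi|\le R_0$ contributes at most $C_\mu\delta$ to the integral, where $C_\mu$ may depend on $\mu$. By (4.4) and $1<\beta<2$, the rest contributes at most
$$C\|\mu\|\sum_{R\in2^{\mathbb Z}}R^{1-\beta}\min\{1,\delta R\}\le C\|\mu\|\delta^{\beta-1}.$$
Therefore
$$|\Lambda_r(F_\delta)|\le C\|\mu\|(\delta/r)^{\beta-1}+C_\mu\delta r^{1-\beta}.\tag{4.6}$$

For $s>0$ we have $1=\chi(s/\delta)+\sum_{j\ge1}\psi(s/(2^j\delta))$. Use (4.3) for the first term and (4.6) for the others. As $F_\delta$ is even, this gives
$$I_\delta:=\int\!\!\int_{\mathbb R}F_\delta(sy)\,ds\,d\tau(y)\le C\|\mu\|+C_\mu\delta^{2-\beta}.$$
On the other hand, the Fourier slice formula and Fubini's theorem give
$$I_\delta=\int\frac1{|y|}\Big(\int_{y^\perp}\hat F_\delta\,d\mathcal H^{n-1}\Big)d\tau(y)=\int_{\mathbb R^n}\hat F_\delta\,h\,d\xi.$$
The integrands are nonnegative, so (4.2) follows from Fatou's lemma as $\delta\downarrow0$. ∎

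Our first consequence is a projection inequality of the kind known for solid cones [7,5], though without a sharp constant.

**Theorem 11** *Let the closed cone $\Theta\subset\mathbb R^n$ satisfy (4.1). There are constants $C,C'$, depending only on $\Theta$, such that every front $P$ satisfies*
$$\mathcal H^{n-1}(P)\le C\sup_{y\in\Theta\setminus\{0\}}\mathcal H^{n-1}(\pi_yP).$$
*In particular, $\mathcal H^{n-1}(P\cap B(z,r))\le C'r^{n-1}$ for every ball.*

**Proof.** Let $E\subset P$ be compact with positive finite measure, and take $E'$ and $\mu$ from Proposition 2(ii). The restriction of $\hat\mu$ to $y^\perp$ is the Fourier transform of the image measure $\pi_y\mu$. By (4.2), there is $y\in\operatorname{supp}\tau$ for which $\pi_y\mu$ has a density $f_y$ with $\|f_y\|_2^2\le C\|\mu\|$. By Cauchy–Schwarz,
$$\|\mu\|^2\le\mathcal H^{n-1}(\pi_yE')\,\|f_y\|_2^2\le C\|\mu\|\,\mathcal H^{n-1}(\pi_yP).$$
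Divide by $\|\mu\|$ and take the supremum over $E'$ and $E$, using Proposition 2(i). The last assertion follows because $P\cap B(z,r)$ is a front. ∎

For curved hypersurfaces we can also describe the first-order structure of fronts.

**Theorem 12** *Suppose that the closed cone $\Theta\subset\mathbb R^n$ contains a connected $C^\infty$ hypersurface $S\subset\mathbb R^n\setminus\{0\}$ with at least three nonzero principal curvatures at each point. Then every front $P$ satisfies the bounds of Theorem 11 and is $(n-1)$-rectifiable. Moreover, at $\mathcal H^{n-1}$-almost every $z\in P$, the approximate unit normal $\nu(z)$ can be oriented so that*
$$\nu(z)\cdot y\ge0\quad\text{for all }y\in S.\tag{4.7}$$

**Proof.** Let $S_0\subset S$ be a small coordinate ball. Let $\tau$ be a probability measure with a smooth density on $S$ that is positive exactly on $S_0$. By Littman's theorem [16], a smooth compactly supported measure on a hypersurface with at least $k$ nonzero principal curvatures has Fourier decay of order $k/2$. So (4.1) holds with $\beta=3/2$, and Theorem 11 applies.

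We first show that
$$y\mapsto\xi\cdot y\ \text{ takes both signs on }S_0\quad\Longrightarrow\quad h(\xi)>0.\tag{4.8}$$
In local coordinates, join two points of opposite sign by a segment. Every nearby parallel segment contains a zero of this Lipschitz function. By Fubini's theorem, $\tau\{y\mid|\xi\cdot y|\le a\}\ge ca$ for all small $a>0$. This proves (4.8).

Since $S_0$ lies in no affine hyperplane, the interior of its convex hull contains a closed ball $Y$ with $0\notin Y$. Consider the closed cone $W:=\bigcup_{y\in Y}y^\perp$. Every nonzero $\xi\in W$ takes both signs on $S_0$. By (4.8), continuity and homogeneity, $h(\xi)\ge c/|\xi|$ on $W\setminus\{0\}$.

Let $E\subset P$ be compact with positive measure, and take $E'$ and $\mu$ as in Proposition 2(ii). Integration in polar coordinates and (4.2) give
$$\int_Y\int_{y^\perp}|\hat\mu|^2\,d\mathcal H^{n-1}\,dy\le C\int_W\frac{|\hat\mu(\xi)|^2}{|\xi|}\,d\xi<\infty.$$
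Hence $\pi_yE$ has positive measure for almost every $y\in Y$. By Proposition 2(iii), $E$ is not purely unrectifiable. As $E$ was arbitrary, $P$ is rectifiable.

It remains to prove (4.7). The tangential Jacobian of $\pi_y$ on $P$ at $z$ is $J_y(z)=|\nu(z)\cdot y|/|y|$. Suppose that $\pi_y\mu$ has a density $f_y$. By the area formula, $J_y>0$ and $f_y\circ\pi_y\ge c_n/J_y$ hold $\mu$-almost everywhere. Thus
$$\|f_y\|_2^2=\int f_y\circ\pi_y\,d\mu\ge c_n\int\frac{d\mu}{J_y}.$$
Integrating with respect to $\tau$ and using (4.2), we obtain
$$\int\frac{d\tau(y)}{|\nu(z)\cdot y|}<\infty$$
for $\mu$-almost every $z$. The sets $E'$ exhaust $P$ up to a null set, so this holds almost everywhere on $P$.

At such a point, the continuous density of $y\mapsto\nu(z)\cdot y$ vanishes at $0$; that is, $h(\nu(z))=0$. By (4.8), this function does not change sign on $S_0$. Cover $S$ by countably many such balls and discard the corresponding null sets of points $z$. A nonzero linear function cannot vanish on an open subset of $S$, so its signs agree on overlapping balls. Connectedness of $S$ gives (4.7). ∎

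**Corollary 13** *Let $K$ be the Lorentz cone in $\mathbb R^n$ with $n\ge5$, or the cone of positive semidefinite symmetric $m\times m$ matrices with $m\ge4$ and $n=m(m+1)/2$. Then every front $P$ for $\Theta:=\partial K$ is $(n-1)$-rectifiable and satisfies $\mathcal H^{n-1}(P\cap B(z,r))\le Cr^{n-1}$. At $\mathcal H^{n-1}$-almost every point, it has an approximate unit normal in the dual cone of $K$.*

**Proof.** For the Lorentz cone, $S:=\partial K\setminus\{0\}$ is connected and has $n-2$ nonzero principal curvatures.

For the semidefinite cone, let $S$ be the set of its matrices of rank $m-1$. This is a connected smooth hypersurface, dense in $\partial K$. Its Gauss map sends a matrix with unit null vector $w$ to $ww^{\top}$, and so has rank $m-1$.

In both cases the closed convex hull of $S$ is $K$, and Theorem 12 gives the result. ∎

Thus, although $\partial K$ is a null set and does not define a transitive relation, its fronts have the same order of area and the same restriction on almost all normals as those of the solid cone $K$.

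We do not know whether Corollary 13 holds for the Lorentz cone with $n=3$ or $n=4$, where Corollary 9 gives the dimension bound. A different argument is needed there, because the first bound in (4.2) fails for every $\tau$. Indeed, write the rays of $\partial K$ as $\mathbb R_+(1,\theta)$ with $\theta\in S^{n-2}$. Test (4.2) on discs with normal $(1,-a\theta_0)$, which are fronts for $0<a<1$, and let $a\uparrow1$. This would bound $\int|\theta-\theta_0|^{-2}\,d\tau$ uniformly in $\theta_0\in S^{n-2}$, which is impossible on a sphere of dimension at most two.
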